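\documentclass[journal,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{df}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\varepsilon}
\newcommand{\PAM}{\mathrm{PAM}}
\newcommand{\Circ}{\mathrm{circ}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sfh}{\mathsf{h}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\av}[1]{\left\langle{#1}\right\rangle}
\newcommand{\lrsb}[1]{\left({#1}\right)}
\allowdisplaybreaks

\title{Capacity Loss of a Finite Signaling Alphabet\\
on Gaussian Channels with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The loss of capacity caused by a signaling alphabet of $q$ points is studied for the real Gaussian channel with an average power constraint and an exponentially decaying impulse response. The loss is governed by the fraction $\beta$ of the frequency band to which water-filling assigns no power. If $\beta=0$, the least loss is exponentially small in $q$, as it is for the memoryless channel. If $\beta>0$, the best equally spaced alphabet loses $q^{-2/\beta}$ up to a power of $\log q$, and every alphabet loses at least $\exp(-q^{o(1)})$. The exact order for unrestricted alphabets is left open in this case. For the white Gaussian channel with a stop band of relative width $\beta$, equally spaced alphabets with stop-band power $q^{-\alpha}$ approach the band-limited capacity if $0<\alpha<2/\beta$, and their capacity tends to zero if $\alpha>2/\beta$. As a consequence, finite signaling alphabets do not approach the capacity of every general channel with an input constraint.
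\end{abstract}

\section{Introduction}

A digital transmitter selects each channel input from a fixed finite set, called the signaling alphabet. Muramatsu and Miyake~\cite{MM} construct a channel code from any source code with decoder side information. Their construction accepts an arbitrary input distribution on a finite alphabet and a channel with arbitrary memory. To reach the capacity $C$ of a channel with real inputs, they introduce the capacity $C^q$ attainable with $q$ signaling points and let $q\to\infty$. This paper asks how large $q$ has to be when the channel has memory. We consider the Gaussian intersymbol-interference channel with an exponentially decaying impulse response and an average power constraint, for which $C$ is given by water-filling.

Our main result is that the answer changes abruptly when water-filling leaves part of the frequency band dry. Let $\beta$ be the dry fraction of the band.
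\begin{itemize}
\item If $\beta=0$, then $C-C^q=e^{-\Theta(q)}$, and equally spaced points (pulse amplitude modulation, PAM) attain this order.
\item If $\beta>0$, the best $q$-point PAM alphabet loses $q^{-2/\beta}$ up to a power of $\log q$. The converse allows every code and every form of shaping. More generally, an alphabet with minimum distance $d\le1$ loses at least a constant times $d^{2/\beta}$.
\item If $\beta>0$, no placement of the points restores exponential convergence, or even convergence like $\exp(-q^\gamma)$ for some $\gamma>0$. We prove that $C-C^q\ge\exp(-e^{K\sqrt{\log q}})$ for a constant $K$.
\item If $\beta>0$, a sum of $b\geq2$ binary symbols with arbitrary real weights loses at least $\exp(-Kb^2\log b)$.
\end{itemize}
Thus a uniform converter that loses at most $\e$ needs about $\log_2\log(1/\e)$ bits when $\beta=0$ and about $(\beta/2)\log_2(1/\e)$ bits when $\beta>0$. The second case includes every channel with a non-constant gain at low power, and every channel with a spectral null at all powers. For $\beta>0$ we do not determine the order of $C-C^q$ itself. It lies between the bounds in the second and third items.

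We also replace the interference by a constraint on the power in a stop band. The same exponent $2/\beta$ then separates full capacity from zero capacity. This gives a counterexample to the identity $\lim_{q\to\infty}C^q=C$ stated for general channels in~\cite[Lemma~1]{MM}.

For the memoryless Gaussian channel, the effect of the alphabet size has been studied since Ungerboeck~\cite{U82} and Ozarow and Wyner~\cite{OW90}. Wu and Verd\'u~\cite{WV10} used Gauss quadrature to show that the loss decays exponentially. Ma, Wu, and Yang~\cite{MWY} proved an exponential lower bound by means of trigonometric moments, and our lower bound for $\beta=0$ follows their argument. For channels with memory and a given alphabet, there are bounds for independent inputs~\cite{SOW91,CS14} and algorithms that optimize Markov inputs~\cite{VKAL08}. Water-filling can also be approached with a separate constellation on each subcarrier~\cite{SBS18}, but the transmitted samples are then not confined to a fixed alphabet. To our knowledge, the rate at which a fixed alphabet approaches the water-filling capacity has not been determined before.

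A second line of work concerns the spectra of discrete signals. A finitely valued stationary process with a spectral gap is periodic. This goes back to Szeg\H{o} and is proved by linear prediction in~\cite{BSW18}. The theorem of Gerzon and Craven~\cite{GC89} describes how far a linear noise shaper can suppress white quantization noise in a band. Dutta et al.~\cite{DKER20} bound the rates of a class of linear transceivers with quantization and spectral constraints. Our minimum-distance bound is a quantitative form of the prediction argument, and it shows that the exponent suggested by noise shaping is the limit for all codes.

That argument gives no information about alphabets whose points cluster at many scales. For those, we show that the entropy of a single input symbol must grow on each of many disjoint ranges of scales. For weighted sums of bits, we use a Wronskian and the integrality of its coefficients. Both devices are familiar in other subjects; see~\cite{H14} for entropy across scales and~\cite{BG06} for Wronskians. The direct part uses the lattice Gaussian distribution, following Ling and Belfiore~\cite{LB14}, together with estimates from~\cite{B95,K00}. The use of a transportation inequality for the output of a good code follows~\cite{PV14}.

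Section~\ref{sec:capacity} defines the problem and describes the inputs that nearly achieve the capacity. Section~\ref{sec:loss} gives the construction and the bounds on the loss. Section~\ref{sec:revisit} treats the stop-band constraint and the counterexample. All proofs are in Section~\ref{sec:proof}, and the standard facts that they use are collected in the Appendix.

\section{Channel Capacity with a Signaling Alphabet}
\label{sec:capacity}

Logarithms are natural. For a $2\pi$-periodic function $f$, let
\[
 \av{f}\equiv\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)\,d\omega,
 \qquad
 \av{f}_n\equiv\frac1n\sum_{k=1}^nf(2\pi k/n),
 \qquad
 G(f)\equiv\exp\av{\log f}.
\]
For real even $f$, let $\Circ(f)$ be the real symmetric $n\times n$ circulant matrix with eigenvalues $f(2\pi k/n)$. The spectrum of a random vector $X^n$ is
\[
 \Phi_X(\omega)\equiv\frac1nE\Bigl|\sum_{t=1}^nX_te^{\ii t\omega}\Bigr|^2 .
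\]
For a polynomial $a(z)=\sum_ja_jz^j$, we write $|a|$ for the function $|a(e^{\ii\omega})|$ and $(a*X)_t\equiv\sum_ja_jX_{t-j}$. The Euclidean norm and the sum norm of a vector, or of the coefficients of a polynomial, are $\|\cdot\|$ and $\|\cdot\|_1$.

Let $h=(h_j)_{j\in\Z}$ be a nonzero real sequence that decays exponentially as $|j|\to\infty$. Finite and stable rational impulse responses are examples. The channel is
\begin{equation}
 Y_t=\sum_{j=1}^nh_{t-j}X_j+Z_t,\qquad 1\le t\le n,
 \label{eq:channel}
\end{equation}
where the $Z_t$ are standard Gaussian variables, independent of each other and of the input. We fix a power $P>0$. The letters $c$ and $K$ denote positive constants that depend only on $h$ and $P$ and may change from line to line.

\begin{df}
A rate $R$ is {\em achievable with a signaling alphabet} $\cS\subset\R$ if, for every $\delta>0$ and all large $n$, there is a code with at least $e^{nR}$ equiprobable messages whose channel input $X^n\in\cS^n$ satisfies $E\|X^n\|^2\le nP$ and whose error probability is at most $\delta$. The encoder may be stochastic. The supremum of these rates is $C_{\cS}$, which is taken to be zero if there is no such rate.
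\end{df}

Let $g(\omega)\equiv|\sum_jh_je^{\ii j\omega}|^2$. The capacity with real inputs is given by water-filling~\cite{GA68,HM88}:
\[
 C=\frac12\av{\log(1+g\Phi)},\qquad \Phi\equiv(\nu-1/g)^+,
\]
where $\nu$ is determined by $\av{\Phi}=P$. We define the {\em dry band}, its relative width, and a weight on it by
\[
 \cD\equiv\{\omega: g(\omega)<1/\nu\},\qquad
 \beta\equiv\av{1_{\cD}},\qquad
 w\equiv(1/\nu-g)^+ .
\]
The function $g-1/\nu$ is real analytic and is positive somewhere. Hence $\beta<1$, and $\log|g-1/\nu|$ is integrable. It follows that $\log w$ is integrable on $\cD$ and that $\log\Phi$ is integrable outside $\cD$.

\begin{df}
The {\em loss} of a finite alphabet $\cS$ is $\Delta(\cS)\equiv C-C_{\cS}$. Let $\Delta_q=C-C^q$ be the infimum of the loss over all alphabets with at most $q$ points. Let $\Delta_q^{\PAM}$ be the infimum over the alphabets $\{s+d,s+2d,\ldots,s+qd\}$ with $s\in\R$ and $d>0$.
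\end{df}

As in~\cite{HM88}, it is convenient to replace the convolution by a cyclic one. Let
\[
 (A_nx)_t\equiv\sum_{j\in\Z}h_jx_{t-j},
 \qquad
 I_n(X^n)\equiv\frac1nI(X^n;A_nX^n+Z^n).
\]
Here and below, time indices are taken modulo $n$ unless stated otherwise. We call $X^n$ {\em stationary} if its distribution is invariant under cyclic shifts.

\begin{lem}
\label{lem:cyclic}
Let $\cS$ be finite.
\begin{enumerate}
\item[(a)] If $0<R<C_{\cS}$, then for all large $n$ there is a stationary $X^n\in\cS^n$ with $EX_t^2\le P$ and $I_n(X^n)\ge R$.
\item[(b)] If $P'<P$ and for all large $n$ there is an $X^n\in\cS^n$ with $E\|X^n\|^2\le nP'$ and $I_n(X^n)\ge R$, then $C_{\cS}\ge R$.
\end{enumerate}
\end{lem}

The proof is in Section~\ref{sec:proof-cyclic}. The next lemma, proved in Section~\ref{sec:proof-good}, says that a good input has little power in the dry band and looks Gaussian through the channel.

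\begin{lem}
\label{lem:good}
Let $\cS$ be finite. Then $\Delta(\cS)\ge0$. If $\Delta(\cS)<\e<C/2$, then for all large $n$ there is a stationary $X^n\in\cS^n$ with $EX_t^2\le P$ and $I_n(X^n)\ge C/2$ that has the following properties.
\begin{enumerate}
\item[(a)] If a real polynomial $a$ satisfies $|a|^2\le\lambda_0+\lambda_1w$ with $\lambda_0,\lambda_1\ge0$, then
\[
 E(a*X)_t^2\le\lambda_0P+4\lambda_1\e .
\]
\item[(b)] Let $U^n\equiv A_nX^n$ and $\Gamma_n\equiv\Circ(g\Phi)$. For every $\xi\in\R^n$,
\[
 \left|Ee^{\ii\xi^TU^n}-e^{-\xi^T\Gamma_n\xi/2}\right|
 \le K\sqrt{\e}\,\|\xi\|_1e^{\|\xi\|^2/2}.
\]
\end{enumerate}
\end{lem}

\section{Capacity Loss of a Finite Signaling Alphabet}
\label{sec:loss}

\subsection{Construction of Channel Input}

Let $\Psi$ be a continuous, even, and positive function with $\av{\Psi}<P$, and let $d>0$. Draw $\widetilde X^n$ from $d\Z^n$ with probability proportional to
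\[
 \exp\lrsb{-\tfrac12x^T\Circ(\Psi)^{-1}x}.
\]
Put $X_t\equiv\widetilde X_t$ if $|\widetilde X_t|<qd/2$, and $X_t\equiv0$ otherwise. Then $X^n$ takes values in a PAM alphabet with $q$ points that does not depend on $n$. Define
\[
 \sigma^2\equiv G\lrsb{\frac{\Psi}{1+g\Psi}},
 \qquad
 \tau^2\equiv6Pe^{-(qd)^2/(16P)} .
\]
The following lemma is proved in Section~\ref{sec:proof-input}.

\begin{lem}
\label{lem:input}
If $d\le\sigma$, then
\begin{equation}
 \liminf_{n\to\infty}I_n(X^n)\ge\frac12\av{\log(1+g\Psi)}-3e^{-\sigma^2/d^2}-\frac{4\tau}d .
 \label{eq:input-rate}
\end{equation}
For all large $n$ and every even function $u$ with $0\le u\le2$, we also have
\begin{equation}
 E\|X^n\|^2\le n\av{\Psi}_n,
 \qquad
 \av{u\Phi_X}_n\le2\av{u\Psi}_n+4\tau^2 .
 \label{eq:input-cost}
\end{equation}
\end{lem}

The spacing $d$ has to be small compared with $\sigma$, and $\sigma^2$ is a geometric mean. When $\beta>0$, this mean vanishes for $\Psi=\Phi$. Spending power of order $\e$ in the dry band raises it to the order $\e^\beta$. The next theorem shows that this expense cannot be avoided.

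\subsection{Equally Spaced Alphabets}

\begin{thm}
\label{thm:pam}
Consider the channel (\ref{eq:channel}) with $\beta>0$.
\begin{enumerate}
\item[(a)] If $0<d\le1$ and distinct points of a finite alphabet $\cS$ are at least $d$ apart, then $\Delta(\cS)\ge cd^{2/\beta}$.
\item[(b)] For all large $q$,
\[
 cq^{-2/\beta}\le\Delta_q^{\PAM}\le K\lrsb{\frac{\log q}q}^{2/\beta}.
\]
\end{enumerate}
\end{thm}

The proof is in Section~\ref{sec:proof-pam}.

\subsection{Arbitrary Alphabets}

The following theorem, proved in Section~\ref{sec:proof-any}, makes no assumption on the positions of the points.

\begin{thm}
\label{thm:any}
For the channel (\ref{eq:channel}) and all large $q$, the following hold.
\begin{enumerate}
\item[(a)] If $\beta=0$, then $e^{-Kq}\le\Delta_q\le\Delta_q^{\PAM}\le e^{-cq}$.
\item[(b)] If $\beta>0$, then $\Delta_q\ge\exp\bigl(-e^{K\sqrt{\log q}}\bigr)$.
\end{enumerate}
In particular, $C^q$ converges to $C$ exponentially fast if and only if $\beta=0$.
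\end{thm}

A stronger bound holds for superposition modulation~\cite{MP04}, or equivalently for a $b$-bit converter with freely chosen weights. Such an alphabet can have an arbitrarily small minimum distance, so Theorem~\ref{thm:pam} does not give a bound in terms of $b$. The proof is in Section~\ref{sec:proof-sum}.

\begin{thm}
\label{thm:sum}
Consider the channel (\ref{eq:channel}) with $\beta>0$. For every $b\ge2$ and all real $s_0,\ldots,s_b$, the alphabet
\[
 \cS=\Bigl\{s_0+\sum_{i=1}^bs_iu_i: u_1,\ldots,u_b\in\{0,1\}\Bigr\}
\]
satisfies $\Delta(\cS)\ge\exp(-Kb^2\log b)$.
\end{thm}

\begin{rem}
We do not claim that Theorem~\ref{thm:any}(b) or Theorem~\ref{thm:sum} is tight. It remains open whether any family of alphabets improves on the exponent $2/\beta$ of PAM.
\end{rem}

\section{Approximation by Finite Signaling Alphabets Revisited}
\label{sec:revisit}

\subsection{Stop-Band Constraint}

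In this section the channel is $Y_t=X_t+Z_t$, and $\cD$ denotes a prescribed stop band. We assume that $\cD=-\cD$ is a finite union of closed arcs and that $\beta\equiv\av{1_{\cD}}$ lies in $(0,1)$. In addition to the power constraint, a code has to satisfy
\begin{equation}
 \av{1_{\cD}\Phi_X}\le\eta .
 \label{eq:mask}
\end{equation}
Let $C_{\cS}(\eta)$ be the resulting capacity, and let $C_q^{\PAM}(\eta)$ be its supremum over PAM alphabets with $q$ points. The capacity of the pass band is
\[
 C_0\equiv\frac{1-\beta}2\log\lrsb{1+\frac P{1-\beta}}.
\]
The following theorem is proved in Section~\ref{sec:proof-mask}.

\begin{thm}
\label{thm:mask}
For the white Gaussian channel with the above constraints, the following hold.
\begin{enumerate}
\item[(a)] We have $C_{\R}(\eta)\le C_0+\eta/2$. If distinct points of a finite alphabet $\cS$ are at least $d$ apart, then
\[
 C_{\cS}(\eta)\le\frac6d\sqrt{P^{1-\beta}\eta^\beta}.
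\]
\item[(b)] We have
\[
 \lim_{q\to\infty}C_q^{\PAM}(q^{-\alpha})=
 \begin{cases}
  C_0,&\text{if}\ 0<\alpha<2/\beta,\\
  0,&\text{if}\ \alpha>2/\beta.
 \end{cases}
\]
\end{enumerate}
\end{thm}

In engineering terms, each bit of a uniform converter asymptotically provides $6.02/\beta$ dB of stop-band attenuation. Less attenuation per bit costs no rate in the limit, and more attenuation per bit is incompatible with every positive rate.

\subsection{A Channel for Which Finite Alphabets Fail}

It is stated in~\cite[Lemma~1]{MM} that $\lim_{q\to\infty}C^q=C$ for every general channel with finite capacity, where the input distribution of length $n$ may be restricted to an arbitrary set $\mathcal P_n$. This statement does not hold in that generality.

\begin{cor}
\label{cor:counter}
There is a positive sequence $\eta_n\to0$ with the following property. Let $\mathcal P_n$ consist of the distributions that satisfy $E\|X^n\|^2\le nP$ and $\av{1_{\cD}\Phi_X}\le\eta_n$. Under this constraint, the white Gaussian channel has capacity $C_0>0$ with real inputs and capacity zero with every finite signaling alphabet.
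\end{cor}

The proof is in Section~\ref{sec:proof-counter}.

\begin{rem}
The argument in~\cite{MM} collects the letters of a good code of length $n$ into a finite set. That set depends on $n$, whereas the definition of $C^q$ requires one alphabet for all large $n$. The code construction and the coding theorems of~\cite{MM} for a finite input alphabet are not affected.
\end{rem}

\section{Proofs}
\label{sec:proof}

We write $\sfh$ for differential entropy and $X_s^t\equiv(X_s,\ldots,X_t)$. We repeatedly use the Gaussian upper bound
\begin{equation}
 nI_n(X^n)\le\frac12E\|A_n(X^n-EX^n)\|^2\le\frac{\max g}2\sum_{t=1}^n\Var(X_t).
 \label{eq:variance}
\end{equation}

\subsection{Proof of Lemma~\ref{lem:cyclic}}
\label{sec:proof-cyclic}

For an $N\times N$ matrix $B$ and a distribution $\mu$ on $\cS^N$, the information density of the channel $x\mapsto Bx+z$ is
\[
 \imath_B(x,z)=-\log\sum_{x'}\mu(x')\exp\lrsb{-\tfrac12\|B(x-x')\|^2-z^TB(x-x')}.
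\]
Let $N=Mn$. Let $B$ be the matrix of (\ref{eq:channel}) at length $N$, and let $B'$ be block diagonal with $M$ copies of $A_n$. For $x,x'\in\cS^N$, each coordinate of $(B-B')(x-x')$ is exponentially small in its distance from the boundary of its block. Hence this vector has norm $O(\sqrt M)$, while $B(x-x')$ and $B'(x-x')$ have norm $O(\sqrt N)$. The implied constants depend only on $h$ and $\cS$. Therefore
\begin{equation}
 \frac1N|\imath_B(x,z)-\imath_{B'}(x,z)|\le O(n^{-1/2})\lrsb{1+\frac{\|z\|}{\sqrt N}}.
 \label{eq:compare}
\end{equation}

For (a), take codes of a rate between $R$ and $C_{\cS}$ with a small error probability. The Fano inequality and (\ref{eq:compare}) with $M=1$ show that their inputs satisfy $I_n\ge R$ for large $n$. Apply a uniformly random cyclic shift. Since $I_n$ is concave in the input distribution and invariant under shifts, it does not decrease.

For (b), fix $n$ and use independent copies of $X^n$ in the blocks. If $n$ does not divide $N$, fill the remaining positions with a fixed letter and extend $B'$ by zeros; then (\ref{eq:compare}) still holds. By the law of large numbers and (\ref{eq:compare}), with probability tending to one as $N\to\infty$ the input has energy at most $NP$ and $\imath_B/N\ge R-O(n^{-1/2})$. The Feinstein lemma (F3) gives $C_{\cS}\ge R-O(n^{-1/2})$. Now let $n\to\infty$.
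\hfill\IEEEQED

\subsection{Proof of Lemma~\ref{lem:good}}
\label{sec:proof-good}

Put $V\equiv1+g\Phi=\max\{1,\nu g\}$, and let $Q$ be the centered Gaussian distribution with covariance $\Circ(V)$. Let $\mu_Y$ be the distribution of $Y^n\equiv A_nX^n+Z^n$. Since $\sfh(Y^n)=-E\log Q(Y^n)-D(\mu_Y\|Q)$, we have
\[
 I_n(X^n)=\frac12\av{\log V}_n+\frac12\av{\frac gV(\Phi_X-\Phi)}_n-\frac1nD(\mu_Y\|Q).
\]
Now $g/V=1/\nu-w$ and $w\Phi=0$. Also $\av{\Phi_X}_n\le P$ for an input that meets the power constraint, and $\av{\Phi}_n\to P$. Thus
\begin{equation}
 \frac12\av{w\Phi_X}_n+\frac1nD(\mu_Y\|Q)\le C-I_n(X^n)+o(1).
 \label{eq:identity}
\end{equation}
Together with Lemma~\ref{lem:cyclic}(a), this gives $\Delta(\cS)\ge0$.

Take $X^n$ from Lemma~\ref{lem:cyclic}(a) with $R=C-\e$. For large $n$, the left hand side of (\ref{eq:identity}) is at most $2\e$. By stationarity, $E(a*X)_t^2=\av{|a|^2\Phi_X}_n$, which proves (a).

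By the Talagrand inequality (F2), there is a coupling of $Y^n$ with a vector $\bar Y^n$ of distribution $Q$ such that $E\|Y^n-\bar Y^n\|^2\le Kn\e$. Both marginals are stationary. After a common random cyclic shift, we therefore have $E(Y_t-\bar Y_t)^2\le K\e$ for every $t$. It follows that
\[
 \left|Ee^{\ii\xi^TY^n}-Ee^{\ii\xi^T\bar Y^n}\right|\le K\sqrt\e\,\|\xi\|_1 .
\]
Multiplying by $e^{\|\xi\|^2/2}$ removes the characteristic function of the noise and proves (b).
\hfill\IEEEQED

\subsection{Proof of Lemma~\ref{lem:input}}
\label{sec:proof-input}

Let $\gamma_M$ be the centered Gaussian density with covariance $M$. By the Poisson summation formula,
\[
 \theta_M(y)\equiv d^n\sum_{x\in d\Z^n}\gamma_M(x-y)
 =\sum_{k\in\Z^n}e^{-2\pi^2k^TMk/d^2}e^{2\pi\ii k^Ty/d}.
\]
In particular, $\theta_M(y)\le\theta_M(0)$ and $\theta_M(0)\ge1$. With $\Sigma\equiv\Circ(\Psi)$, the distribution of $\widetilde X^n$ is $d^n\gamma_\Sigma(x)/\theta_\Sigma(0)$.

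We first bound the moments. Completing the square gives
\[
 Ee^{\xi^T\widetilde X^n}=e^{\xi^T\Sigma\xi/2}\,\frac{\theta_\Sigma(\Sigma\xi)}{\theta_\Sigma(0)}\le e^{\xi^T\Sigma\xi/2}.
\]
Hence the second moment matrix of $\widetilde X^n$ is at most $\Sigma$. For large $n$, we also obtain $\Pr\{|\widetilde X_t|\ge s\}\le2e^{-s^2/(2P)}$, and so $E\widetilde X_t^4\le16P^2$. The Cauchy--Schwarz inequality yields
\begin{equation}
 E(\widetilde X_t-X_t)^2\le4P\sqrt{\Pr\{|\widetilde X_t|\ge qd/2\}}\le\tau^2 .
 \label{eq:clip}
\end{equation}
Now (\ref{eq:input-cost}) follows from $|X_t|\le|\widetilde X_t|$ and $\Phi_X\le2\Phi_{\widetilde X}+2\Phi_{\widetilde X-X}$.

Next we bound the density $\mu$ of $\widetilde Y^n\equiv A_n\widetilde X^n+Z^n$. Put $f\equiv\Psi/(1+g\Psi)$ and $M\equiv\Circ(f)$, and let $Q$ be the centered Gaussian density with covariance $\Circ(1+g\Psi)$. The Bayes formula for Gaussian vectors gives
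\[
 \mu(y)=Q(y)\,\frac{\theta_M(MA_n^Ty)}{\theta_\Sigma(0)}\le Q(y)\theta_M(0).
\]
Let $\sigma_t^2$ be the conditional variance of coordinate $t$ given coordinates $1,\ldots,t-1$ under $\gamma_M$. Factor $\gamma_M$ into conditional densities and sum over $x_n,x_{n-1},\ldots,x_1$ in this order. The one-dimensional Poisson formula gives
\begin{equation}
 \theta_M(0)\le\prod_{t=1}^n\sum_{k\in\Z}e^{-2\pi^2k^2\sigma_t^2/d^2}.
 \label{eq:theta}
\end{equation}

By (F1), there is a real polynomial $v$ with $|v|^2\le f$ and $v(0)^2\ge\sigma^2/2$. A vector with density $\gamma_M$ is then the sum of $v*W$ and an independent Gaussian vector, where $W^n$ is standard Gaussian. For $t\le n-\deg v$, the variable $W_t$ does not enter the first $t-1$ coordinates. Hence $\sigma_t^2\ge\sigma^2/2$ for these $t$. For the remaining $\deg v$ indices, $\sigma_t^2\ge\min f>0$.

Put $\lambda\equiv e^{-\sigma^2/d^2}$. Since $\sigma\ge d$, all but $\deg v$ factors in (\ref{eq:theta}) are at most $1+3e^{-\pi^2\sigma^2/d^2}\le1+\lambda^2/2$, and the others are bounded independently of $n$. Thus $\mu\le e^{n\lambda^2}Q$ for large $n$. By the Jensen inequality,
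\begin{align*}
 \sfh(\widetilde Y^n)
 &\ge-\frac1\lambda\log\int\mu^{1+\lambda}
 \ge-n\lambda(1+\lambda)-\frac1\lambda\log\int Q^{1+\lambda}
 \\
 &=-n\lambda(1+\lambda)+\sfh(Q)-\frac n2\lrsb{1-\frac{\log(1+\lambda)}\lambda}
 \ge\sfh(Q)-3n\lambda .
\end{align*}

Finally, conditioning on $\widetilde X^n-X^n$ gives
\[
 \sfh(\widetilde Y^n)\le\sfh(A_nX^n+Z^n)+H(\widetilde X^n-X^n).
\]
The last term is at most $4n\tau/d$ by (\ref{eq:clip}) and Lemma~\ref{lem:entropy} in the Appendix, applied with the estimate zero. Subtracting $\sfh(Z^n)$ proves (\ref{eq:input-rate}).
\hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:pam}}
\label{sec:proof-pam}

For the lower bounds, we may assume that $\Delta(\cS)<C/2$. Let $\Delta(\cS)<\e<C/2$ and take $X^n$ from Lemma~\ref{lem:good}. The function $f\equiv1+w/\e$ satisfies
\begin{equation}
 G(f)\ge\exp\av{1_{\cD}\log(w/\e)}=c\e^{-\beta}.
 \label{eq:mean}
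\end{equation}
By (F1), there is a real polynomial $a$ with $a(0)=1$ and $|a|^2\le2f/G(f)$. Lemma~\ref{lem:good}(a) gives $E(a*X)_t^2\le K\e^\beta$. For $t>\deg a$, the variable $X_t-(a*X)_t$ is a function of $X_1^{t-1}$. The chain rule and Lemma~\ref{lem:entropy} therefore give
\[
 \frac{nC}2\le H(X^n)\le(\deg a)\log|\cS|+\frac{nK\e^{\beta/2}}d .
\]
Letting $n\to\infty$ and then $\e\downarrow\Delta(\cS)$ shows that $\Delta(\cS)\ge cd^{2/\beta}$. This proves (a).

For PAM with spacing $d$, inequality (\ref{eq:variance}) gives $C/2\le K(qd)^2$. Hence $d\ge c/q$, and the lower bound in (b) follows.

For the upper bound, let $0<\e\le1/4$ and choose
\[
 \Psi\equiv(1-2\e)\Phi+\e P.
\]
Then $\av{\Psi}<P$, and concavity gives $\frac12\av{\log(1+g\Psi)}\ge(1-2\e)C$. We also have $\Psi/(1+g\Psi)\ge c\max\{\Phi,\e\}$. Since $\log\Phi$ is integrable outside $\cD$, this implies $\sigma^2\ge c_1\e^\beta$ for a constant $c_1>0$. Lemmas~\ref{lem:cyclic}(b) and~\ref{lem:input} now show that
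\begin{equation}
 \Delta_q^{\PAM}\le2C\e+3e^{-c_1\e^\beta/d^2}+\frac Kde^{-(qd)^2/(32P)}
 \qquad\text{whenever}\ d^2\le c_1\e^\beta .
 \label{eq:direct}
\end{equation}
This inequality is also valid when $\beta=0$.

For $\beta>0$, take $d=K_1\sqrt{\log q}/q$ and $\e=K_2(\log q/q)^{2/\beta}$. Choose $K_1$ so large that the last term of (\ref{eq:direct}) is $O(q^{-2/\beta})$. Then choose $K_2$ so large that the middle term is also $O(q^{-2/\beta})$. This proves (b).
\hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:any}}
\label{sec:proof-any}

For the lower bounds, let $|\cS|\le q$ and $\Delta(\cS)<\e<\e_0$, where $\e_0<C/2$ is a small constant depending only on $h$ and $P$. It suffices to prove the asserted bounds for every such $\e$. We put $\ell\equiv\log(1/\e)$ and take $X^n$ from Lemma~\ref{lem:good}, with $n$ as large as needed.

\subsubsection{The case $\beta=0$}
The upper bound is (\ref{eq:direct}) with $d=q^{-1/2}$ and $\e=e^{-q}$.

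Since $\cD$ is open, it is empty, and $g\ge1/\nu$. The reciprocal of the transfer function is then analytic, so the rows of $A_n^{-1}$ have sum norm at most $K$. Apply Lemma~\ref{lem:good}(b) to $s$ times the first row. For a centered Gaussian variable $W$ with variance $\av{\Phi}_n$, we obtain
\[
 \left|Ee^{\ii sX_1}-Ee^{\ii sW}\right|\le K\sqrt\e\,|s|e^{Ks^2}.
\]
Choose a complex polynomial $p$ with $\deg p\le q$ and $\|p\|=1$ that vanishes at $e^{\ii x/\sqrt q}$ for all $x\in\cS$. Then $E|p(e^{\ii X_1/\sqrt q})|^2=0$. Expanding the square involves only frequencies $|s|\le\sqrt q$, so
\[
 E|p(e^{\ii W/\sqrt q})|^2\le(q+1)K\sqrt{\e q}\,e^{Kq}.
\]
On the other hand, the density of $W/\sqrt q$ is at least $e^{-Kq}$ on $[-\pi,\pi]$. Since $\av{|p|^2}=1$, the left hand side is at least $e^{-Kq}$. Hence $\e\ge e^{-Kq}$.

\subsubsection{The case $\beta>0$}
We use two lemmas. The first says that the input can be predicted $j$ steps ahead with an error exponentially small in $j$.

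\begin{lem}
\label{lem:predict}
There is an integer $L\ge2$, depending only on $h$ and $P$, with the following property. For every integer $j\ge1$ with $4^{(L+1)j}\e\le1$, there are real numbers $v_j,\ldots,v_{Lj}$ such that
\[
 \sum_{i=j}^{Lj}|v_i|\le2^{Lj},
 \qquad
 E\Bigl(X_t-\sum_{i=j}^{Lj}v_iX_{t-i}\Bigr)^2\le K4^{-j}.
\]
\end{lem}
\begin{IEEEproof}
By (\ref{eq:mean}), we can fix a constant $s$ with $G(1+sw)\ge64$. By (F1), there is a fixed real polynomial $a$ with
\begin{equation}
 a(0)=1,\qquad |a|\le1/4\quad\text{on}\ \{\omega: w(\omega)\le1/s\}.
 \label{eq:filter}
\end{equation}
Fix $\rho\in(0,1/2]$ such that $|a(z)|\ge1/2$ for $|z|\le\rho$, and fix an integer $r_0$ with $2^{r_0}\ge2/\rho$. Put $r\equiv r_0j$, and let $p$ be the Taylor polynomial of $a^{-r}$ at zero of degree $j-1$. The Cauchy estimate gives
\[
 \|p\|_1\le2^r\sum_{i<j}\rho^{-i}\le2^r\rho^{-j}.
\]
The polynomial $a^rp$ equals $1+O(z^j)$. For a suitable constant $L$, it has degree at most $Lj$ and sum norm at most $2^{Lj}$. On $\{w\le1/s\}$, its modulus is at most $2^{-r}\rho^{-j}\le2^{-j}$. Hence
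\[
 |a^rp|^2\le4^{-j}+4^{Lj}sw .
\]
Write $a^rp=1-\sum_iv_iz^i$ and apply Lemma~\ref{lem:good}(a).
\end{IEEEproof}

Let $[x]_j\equiv2^{-j}\lfloor2^jx\rfloor$, applied to vectors coordinatewise, and define
\[
 F_j(k)\equiv H([X_1^k]_j).
\]
The second lemma says that a block of length about $\sqrt\ell$ has entropy of order at least $\log\ell$ per symbol, although the rate of the code is bounded.

\begin{lem}
\label{lem:block}
Let $m\equiv\lfloor\sqrt\ell\rfloor$. If $\e_0$ is small enough, then $F_j(3m)\ge cm\log\ell$ for every integer $j\ge\ell^{1/8}$.
\end{lem}
\begin{IEEEproof}
Put $\delta\equiv\ell^{-1/8}$. Let $U\equiv U_{m+1}^{2m}$, let $U'$ be an independent copy of $U$, and let $\Gamma$ be the corresponding principal submatrix of $\Gamma_n$. Let $\xi\in\R^m$ have independent centered Gaussian coordinates of variance $\delta^{-2}$. We apply Lemma~\ref{lem:good}(b) on the event $\|\xi\|^2\le\ell/2$ and obtain
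\begin{align}
 Ee^{-\|U-U'\|^2/(2\delta^2)}
 &=E_\xi\left|E_Ue^{\ii\xi^TU}\right|^2
 \notag\\
 &\le2Ee^{-\xi^T\Gamma\xi}+Km\ell e^{-\ell/2}+\Pr\{\|\xi\|^2>\ell/2\}
 \notag\\
 &\le2\det(I+2\delta^{-2}\Gamma)^{-1/2}+Km\ell e^{-\ell/2}+2^{m/2}e^{-\ell^{3/4}/8}.
 \label{eq:collision}
\end{align}
The eigenvalues of $\Gamma$ lie in $[0,\Lambda]$, where $\Lambda\equiv\max g\Phi$. Their sum is $m\av{g\Phi}_n\ge cm$. By concavity of the logarithm,
\[
 \log\det(I+2\delta^{-2}\Gamma)\ge\frac{cm}\Lambda\log(1+2\Lambda\ell^{1/4})\ge cm\log\ell .
\]
Since $m\log\ell=o(\ell^{3/4})$, the right hand side of (\ref{eq:collision}) is at most $e^{-cm\log\ell}$.

If $\lfloor U/\delta\rfloor=\lfloor U'/\delta\rfloor$, then $\|U-U'\|^2\le m\delta^2$. This event therefore has probability at most $e^{m/2-cm\log\ell}$. The entropy is at least the negative logarithm of the collision probability, so
\[
 H(\lfloor U/\delta\rfloor)\ge cm\log\ell .
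\]

For $m<t\le2m$, the sum $\sum_{|i|\le m}h_i[X_{t-i}]_j$ is a function of $[X_1^{3m}]_j$. It estimates $U_t$ with a root mean square error of at most $Ke^{-cm}+K2^{-j}\le\delta$. It therefore estimates $\delta\lfloor U_t/\delta\rfloor$ with an error of at most $2\delta$. Lemma~\ref{lem:entropy} gives $H(\lfloor U/\delta\rfloor)\le F_j(3m)+8m$, which proves the claim.
\end{IEEEproof}

We now show that
\begin{equation}
 \log q\ge c(\log\ell)^2 .
 \label{eq:goal}
\end{equation}
We may assume that $\log q\le(\log\ell)^2$. Let $j$ be an integer in $[\ell^{1/8},\ell^{1/4}]$, and put $j'\equiv(L+1)j$. For small $\e_0$, Lemma~\ref{lem:predict} applies to $j$, and $j'\le3m$.

For $Lj<t\le j'$, the predictor of Lemma~\ref{lem:predict} uses only $X_1^{Lj}$. Replacing these symbols by $[X_1^{Lj}]_{j'}$ changes it by at most $2^{Lj}2^{-j'}=2^{-j}$. Thus $[X_t]_j$ can be estimated from $[X_1^{Lj}]_{j'}$ with a root mean square error of at most $K2^{-j}$. By Lemma~\ref{lem:entropy}, its conditional entropy is at most $K$. Since $[x]_j$ is a function of $[x]_{j'}$, it follows that
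\begin{equation}
 F_j(j')\le F_{j'}(Lj)+Kj\le F_j(Lj)+Lj\,[F_{j'}(1)-F_j(1)]+Kj .
 \label{eq:scale-upper}
\end{equation}

By stationarity, $F_j(k)$ is nondecreasing and concave in $k$. Lemma~\ref{lem:block} and the bound $F_j(Lj)\le Lj\log q\le L\ell^{1/4}(\log\ell)^2$ give
\begin{equation}
 \frac{F_j(j')-F_j(Lj)}j\ge\frac{F_j(3m)-F_j(Lj)}{3m}\ge c\log\ell .
 \label{eq:scale-lower}
\end{equation}
Combining (\ref{eq:scale-upper}) and (\ref{eq:scale-lower}), we obtain
\[
 H([X_1]_{(L+1)j})-H([X_1]_j)\ge c\log\ell .
\]
Sum this inequality over the powers $j$ of $L+1$ in $[\ell^{1/8},\ell^{1/4}]$. There are at least $c\log\ell$ of them, and the left hand sides telescope to at most $H(X_1)\le\log q$. This proves (\ref{eq:goal}). Hence $\ell\le e^{K\sqrt{\log q}}$, which is (b).
\hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:sum}}
\label{sec:proof-sum}

Take $\e$, $\ell$, and $X^n$ as in Section~\ref{sec:proof-any}, and let $a$ satisfy (\ref{eq:filter}). We have $|a^r|^2\le16^{-r}+\|a\|_1^{2r}sw$. For $r\equiv\lfloor c\ell\rfloor$ with a small $c$, Lemma~\ref{lem:good}(a) gives
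\begin{equation}
 E(a^r*X)_t^2\le K16^{-r}.
 \label{eq:annihilate}
\end{equation}

We first find a nonzero difference of two input sequences that has finite support and is almost annihilated by $a^r$. Put $m\equiv r\deg a$ and $T\equiv K_0bm$, where $K_0\ge\max\{2,4/C\}$ is a fixed integer. Let $n$ be a large multiple of $T$, and let $\cR$ be the set of times congruent to one of $1,\ldots,m$ modulo $T$. Then $H(X_{\cR})\le nmb/T\le nC/4$. Applying (\ref{eq:variance}) conditionally on $X_{\cR}$ gives
\[
 \frac{nC}2\le nI_n(X^n)\le\frac{nC}4+\frac{\max g}2\sum_{t=1}^nE\,\Var(X_t|X_{\cR}).
\]
Removing conditions does not decrease the expected conditional variance. By stationarity, some $t\in(m,T]$ therefore satisfies $E\,\Var(X_t|X_1^m,X_{T+1}^{T+m})\ge c$.

Let $X'$ be a conditionally independent copy of $X^n$ given these two segments, and put
\[
 p(z)\equiv\sum_{t=1}^{T+m}(X_t-X_t')z^t .
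\]
Then $E\|p\|^2\ge c$, and the coefficients of $p$ vanish outside $(m,T]$. The coefficient of $z^t$ in $a^rp$ equals $(a^r*X)_t-(a^r*X')_t$ for $m<t\le T+m$ and is zero otherwise. By (\ref{eq:annihilate}), $E\|a^rp\|^2\le KT16^{-r}$. Hence some realization satisfies $p\ne0$ and $\|a^rp\|^2\le KT16^{-r}\|p\|^2$. We fix it and rescale it so that
\begin{equation}
 \|p\|=1,\qquad\|a^rp\|_1\le KT4^{-r}.
 \label{eq:pulse}
\end{equation}

Fix one representation $(u_1,\ldots,u_b)$ for each letter of $\cS$. This writes $p$ as a real linear combination of $b$ polynomials with coefficients in $\{0,1,-1\}$ that are supported in $(m,T]$. Select a basis $p_1,\ldots,p_k$ among them, where $1\le k\le b$, and write $p=\sum_i\lambda_ip_i$. Since $\|p_i\|\le\sqrt T$, we may assume that $|\lambda_1|\ge1/(b\sqrt T)$. The Wronskian
\[
 W(z)\equiv\det\bigl(p_i^{(j)}(z)\bigr)_{1\le i\le k,\ 0\le j<k}
\]
is a nonzero polynomial with integer coefficients. By (F1), $\av{\log|W|}\ge0$. On the unit circle, every entry of the matrix is at most $T^b$ in modulus. As $b\le T$, this gives $|W|\le b!\,T^{b^2}\le T^{2b^2}$.

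We next show that $W$ is very small on a fixed arc. We have $\av{\log|a|}\ge0$ by (F1), while $|a|\le1/4$ on a set of positive measure. Hence there is an arc $J$ of the unit circle such that $|a(z)|\ge1$ in a complex neighborhood of its closure. The arc and the neighborhood depend only on $a$. Since $T$ is large and $\deg(a^rp)\le2T$, (\ref{eq:pulse}) gives $|p(z)|\le KT4^{-r}$ within distance $1/T$ of $J$. By the Cauchy estimate,
\[
 |p^{(j)}(z)|\le j!\,T^jKT4^{-r}\le KT^{2b}4^{-r}
 \qquad(z\in J,\ 0\le j<b).
\]
Replacing $p_1$ by $p/\lambda_1$ does not change $W$. Therefore $|W|\le KT^{6b^2}4^{-r}$ on $J$, and
\[
 0\le\av{\log|W|}\le6b^2\log T+K-cr .
\]
Since $r\ge c\ell$ and $T\le Kb\ell$, we obtain $\ell\le Kb^2\log(b\ell)$. This implies $\ell\le Kb^2\log b$. Letting $\e\downarrow\Delta(\cS)$ completes the proof; the case $\Delta(\cS)\ge\e_0$ is absorbed in $K$.
\hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:mask}}
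\label{sec:proof-mask}

For (a), we extend vectors by zeros instead of cyclically. Let $X^n$ meet both constraints, and let $a$ be a real polynomial with $a(0)=1$. The Parseval identity gives
\[
 \frac1n\sum_{t=1}^nE(a*X)_t^2\le\av{|a|^2\Phi_X}.
\]
By (F1), the infimum of the right hand side over $a$ is $G(\Phi_X)$. For $X^n\in\cS^n$, the chain rule, Lemma~\ref{lem:entropy}, and the Cauchy--Schwarz inequality then give $H(X^n)/n\le4\sqrt{G(\Phi_X)}/d$. The Jensen inequality on $\cD$ and on its complement shows that
\[
 G(\Phi_X)\le\lrsb{\frac P{1-\beta}}^{1-\beta}\lrsb{\frac\eta\beta}^\beta\le2P^{1-\beta}\eta^\beta .
\]
With the Fano inequality, this proves the bound on $C_{\cS}(\eta)$.

For real inputs, apply the same prediction argument to $Y^n$, whose spectrum is $1+\Phi_X$. The Gaussian bound on differential entropy gives $\sfh(Y^n)\le(n/2)\log[2\pi eG(1+\Phi_X)]$. Hence
\[
 \frac1nI(X^n;Y^n)\le\frac12\av{\log(1+\Phi_X)}\le C_0+\frac\eta2 ,
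\]
which completes (a).

For (b), put $\eta\equiv q^{-\alpha}$. First let $\alpha>2/\beta$, and choose $\gamma>0$ with $2+2\gamma<\alpha\beta$. If the spacing satisfies $d\ge q^{-1-\gamma}$, the bound in (a) tends to zero uniformly in $d$. Otherwise every input symbol has variance at most $q^{-2\gamma}$, and the capacity tends to zero by (\ref{eq:variance}).

Now let $0<\alpha<2/\beta$. The upper limit is at most $C_0$ by (a). Fix $\beta'\in(\beta,1)$ with $\alpha\beta'<2$. Choose a continuous even function $\Phi_0$ with $0\le\Phi_0\le P/(1-\beta)$ whose support is disjoint from $\cD$ and which equals $P/(1-\beta)$ outside a set of relative measure at most $\beta'$. Then $\av{\Phi_0}<P$. We apply Lemma~\ref{lem:input} with
\[
 g=1,\qquad\Psi\equiv\Phi_0+\eta/16,\qquad d\equiv(\log q)/q .
\]
Here $\sigma^2$ is at least a constant times $q^{-\alpha\beta'}$, so $\sigma/d\to\infty$. Also $\tau$ decays faster than every power of $q$. The right hand side of (\ref{eq:input-rate}) is therefore at least
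\begin{equation}
 \frac{1-\beta'}2\log\lrsb{1+\frac P{1-\beta}}-o(1)
 \qquad(q\to\infty).
 \label{eq:mask-rate}
\end{equation}

It remains to check (\ref{eq:mask}). Choose an even trigonometric polynomial $u$ with $1_{\cD}\le u\le2$ and with $u\le\eta/(8P)$ on the support of $\Phi_0$. Then $\av{u\Psi}\le\eta/4$. By (\ref{eq:input-cost}), $\av{u\Phi_X}_n\le3\eta/4$ for large $q$ and then large $n$.

Concatenate independent blocks as in the proof of Lemma~\ref{lem:cyclic}(b). For a sequence $x$ of length $N$, the quantity $N^{-1}\av{u|\sum_tx_te^{\ii t\omega}|^2}$ is a quadratic form whose bandwidth does not depend on $n$ or $N$. It differs from the average of the corresponding cyclic forms of the blocks by $O(1/n)+o(1)$ as $N\to\infty$, because only a bounded number of bounded terms change at each block boundary. For a fixed large $n$, it is thus at most $\eta$ with probability tending to one. We add this condition to the admissible set in (F3). The rate (\ref{eq:mask-rate}) is then achievable under both constraints. Letting $q\to\infty$ and then $\beta'\downarrow\beta$ proves (b).
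\hfill\IEEEQED

\subsection{Proof of Corollary~\ref{cor:counter}}
\label{sec:proof-counter}

By Theorem~\ref{thm:mask}(b), there are integers $n_1<n_2<\cdots$ with the following property. For every $n\ge n_i$, some code of length $n$ with real inputs meets the power constraint and has rate at least $C_0-1/i$, error probability at most $1/i$, and stop-band power at most $1/i$. Put $\eta_n\equiv1/i$ for $n_i\le n<n_{i+1}$, and $\eta_n\equiv1$ for $n<n_1$. The capacity with real inputs is then at least $C_0$.

For every $\eta>0$, the constraint $\mathcal P_n$ implies (\ref{eq:mask}) for all large $n$. Letting $\eta\downarrow0$ in Theorem~\ref{thm:mask}(a) shows that the capacity is at most $C_0$ with real inputs and is zero with each fixed finite alphabet.
\hfill\IEEEQED

\appendix

\subsection*{Standard Facts and an Entropy Bound}

We use the following known results.

\begin{enumerate}
\item[(F1)] {\em Spectral factorization}~\cite{GS58}. Let $f$ be continuous, even, and positive. Approximate $f$ by an even trigonometric polynomial between $f/2$ and $f$, and take its Fej\'er--Riesz factor without zeros in the unit disk. This gives a real polynomial $v$ with $|v|^2\le f$ and $v(0)^2\ge G(f)/2$. The polynomial $a\equiv v/v(0)$ satisfies $a(0)=1$ and $|a|^2\le2f/G(f)$.

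For continuous even $f\ge0$, the Szeg\H{o} theorem states that $\inf_a\av{|a|^2f}=G(f)$, where $a$ ranges over the real polynomials with $a(0)=1$. The Jensen formula implies $\av{\log|p|}\ge\log|p_j|$ for a nonzero polynomial $p$ whose lowest nonzero coefficient is $p_j$.

\item[(F2)] {\em Talagrand inequality}~\cite{T96}. Let $Q$ be a nondegenerate Gaussian distribution on $\R^n$ whose covariance has largest eigenvalue $\Lambda$. For every distribution $\mu$, there is a coupling $(Y,\bar Y)$ of $\mu$ and $Q$ with $E\|Y-\bar Y\|^2\le2\Lambda D(\mu\|Q)$.

\item[(F3)] {\em Feinstein lemma with a constraint}~\cite[Sections 3.4 and 3.6]{HAN}. Let $X^N$ be channel inputs with information densities $\imath_N$, and let $\mathcal F_N$ be sets of admissible input sequences. If $\Pr\{X^N\in\mathcal F_N,\ \imath_N\ge NR\}\to1$, then every rate below $R$ is attained with vanishing error probability by codes whose codewords lie in $\mathcal F_N$.
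\end{enumerate}

\begin{lem}
\label{lem:entropy}
Let $X$ take values in a subset of $\R$ whose distinct points are at least $d$ apart. If a real random variable $\widehat X$ is a function of $W$, then
\[
 H(X|W)\le\frac4d\sqrt{E(X-\widehat X)^2}.
\]
\end{lem}
\begin{IEEEproof}
Number the points $0,1,2,\ldots$ in order of their distance from $\widehat X$, with a fixed rule for ties, and let $J$ be the number of $X$. At least $J+1$ points lie within distance $|X-\widehat X|$ of $\widehat X$, so $Jd\le2|X-\widehat X|$. Hence
\[
 u\equiv EJ\le EJ^2\le\frac4{d^2}E(X-\widehat X)^2 .
\]
The geometric distribution maximizes the entropy on the nonnegative integers for a given mean. Since $\log(1+x)\le\sqrt x$, we obtain
\[
 H(X|W)\le H(J)\le(1+u)\log(1+u)-u\log u=\int_0^u\log(1+1/s)\,ds\le2\sqrt u .
\]
\end{IEEEproof}

\end{document}
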